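# Impatient and on a Budget: An Approximation Scheme for Non-Convex Load Balancing in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A request in a geographically distributed system waits first for the network and then for a server. Algorithms that balance the two delays usually require the processing time to be convex in the load. We drop convexity and assume instead that the latencies form a metric of bounded doubling dimension.

In our model each server has an arbitrary menu of operating modes. A mode has a hard capacity and a fixed number of nonnegative costs, such as processing time and energy. Every cost has a budget, and so does the total latency. For each fixed $\varepsilon>0$ we give a deterministic polynomial-time algorithm that meets all budgets within a factor of $1+\varepsilon$ whenever they can be met exactly. It serves every request and exceeds no capacity.

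For these metrics we obtain a polynomial-time approximation scheme for load balancing with arbitrary nondecreasing load functions, and more generally for universal facility location. Monotonicity can be dropped too, if the functions are listed explicitly and an $\varepsilon$ fraction of dummy requests is allowed. We also obtain a $(1+\varepsilon)$-approximation for $k$-median with non-uniform hard capacities that opens at most $(1+\varepsilon)k$ sites.

## 1 Introduction

A remote server is worth using when the time saved in its queue exceeds the time lost on the way. Skowron and Rzadca [19] study this trade-off for servers described by *load functions*, which map the load of a server to the average processing time of a request. Their aim is to accept functions measured in a stress test. Their algorithms, however, need these functions to be convex and smooth.

Convexity excludes a good deal. Response time may jump when a working set leaves the cache and then stay flat. A site may be switched off, or run at one of several speeds. The operator may also have to respect limits on energy or on the number of active sites. The problem then becomes NP-hard, and balancing pairs of servers can stop arbitrarily far from the optimum (Section 2.2).

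We show that geography can take the place of convexity. We assume that the latencies form a metric of bounded doubling dimension. Examples are distances on a sphere, distances in a fixed-dimensional Euclidean space, and any metric within a constant factor of these.

Earlier work on load balancing with latencies concentrates on convex models [2, 14, 18, 19]. With arbitrary nondecreasing server costs the problem is the *universal facility location* problem of Mahdian and Pál [15], for which local search gives constant factors in general metrics [3, 15]. In doubling metrics, uncapacitated facility location and $k$-median have near-linear-time approximation schemes [7].

Capacities make the geometric problems harder. Arora, Raghavan and Rao [1] gave a quasi-polynomial scheme for Euclidean capacitated $k$-median that slightly violates capacities. The work closest to ours is that of Cohen-Addad [6]. For $k$-median with uniform capacities, and without any violation, he gives a quasi-polynomial scheme in doubling metrics and a polynomial scheme in the plane. With $(1+\varepsilon)k$ sites, recent papers give constant factors in general metrics [9] and in low dimension [5].

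**We prove the following results.** In all of them the doubling dimension and $\varepsilon$ are fixed, and loads and capacities may be given in binary.

(i) For any fixed number of jointly feasible budgets, we meet all of them within $1+\varepsilon$ in polynomial time, without violating capacities (Theorem 10).

(ii) The total processing time can be minimized within $1+\varepsilon$ for arbitrary nondecreasing load functions (Corollary 11).

(iii) The same holds for explicitly listed functions that are not monotone, after adding an $\varepsilon$ fraction of dummy requests (Corollary 12).

(iv) The $k$-median problem with non-uniform hard capacities has a $(1+\varepsilon)$-approximation with $(1+\varepsilon)k$ sites (Corollary 13).

The algorithm is a local search in which one step may involve any number of servers. A step is a tree of small flow problems and is found by dynamic programming. The main work is to split the difference between two solutions into such steps. Hard capacities make this difficult, because a long transfer may consist of many short reassignments, and so it crosses boundaries at every scale.

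We use several known ideas. Comparing two solutions through a flow is standard in capacitated local search [16]. Random partitions are used to analyze local search in [10]; see also [8]. Letting the current solution guide a dynamic program comes from [6, 7]. Our partitions are variants of those in [4, 20], and we separate scales by shifting [13]. Relaxing all budgets follows [17], and guessing expensive elements is a standard device for budgets [11].

The algorithm is centralized, and the exponent of its running time is very large. It establishes what is possible in polynomial time and is not meant for direct use.

## 2 Preliminaries

We first define the model and then relate it to load functions.

### 2.1 Model

**Servers and requests.** The set of servers is $V=\{1,\dots,m\}$. Server $i$ has $n_i$ local requests, and $l_{tot}=\sum_i n_i\ge1$. An *assignment* is a nonnegative integer matrix $r$ with $\sum_j r_{ij}=n_i$. The load of server $j$ is $l_j=\sum_i r_{ij}$. All input numbers are rational and written in binary.

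**Communication delays.** The latencies $c_{ij}\ge0$ are symmetric, satisfy the triangle inequality, and have $c_{ii}=0$. Distinct servers may be at distance zero. For a fixed integer $d\ge1$, every ball can be covered by $2^d$ balls of half its radius. Hence, if the points of a set $A$ are pairwise more than $\rho$ apart and lie in a ball of radius $\rho'\ge\rho$, then
$$|A|\le(4\rho'/\rho)^d. \tag{1}$$

**Modes.** Each server has an explicitly listed menu of *modes*. A mode $\mu$ has an integer capacity $u(\mu)\ge0$ and costs $g_1(\mu),\dots,g_q(\mu)\ge0$. We assume no relation between these numbers.

A *solution* consists of a mode $\mu_j$ for each server and an assignment with $l_j\le u(\mu_j)$ for all $j$. Its cost vector $C=(C_0,\dots,C_q)$ is
$$C_0=\sum_{i,j}c_{ij}r_{ij},\qquad C_k=\sum_j g_k(\mu_j)\quad(1\le k\le q).$$

**Definition 1 (Budgeted load balancing).** Given positive budgets $B_0,\dots,B_q$, find a solution with $C_k\le B_k$ for all $k$.

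We rescale the latencies and the costs so that every budget is 1. We write $g(\mu)=(0,g_1(\mu),\dots,g_q(\mu))$, $e_0=(1,0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$. Vector inequalities are coordinatewise, and $\|\cdot\|$ is the $\ell_1$ norm.

### 2.2 Motivation

**Load functions.** The objective in [19] is
$$\sum_j h_j(l_j)+\sum_{i,j}c_{ij}r_{ij}, \tag{2}$$
where $h_j(l)=l f_j(l)$ and $f_j$ is the load function of server $j$. A measurement at load $l$ gives a mode with capacity $l$ and cost $h_j(l)$. Further coordinates can record energy, money, or whether the site is active.

**Why small exchanges fail.** Place all servers at one location. Let $f_1(l)$ be 0 for $l\le U$ and 1 otherwise. For $j>1$, let $f_j(l)$ be 2 for $l\le1$ and infinite otherwise. Put $U+m-1$ requests on server 1.

This state costs $U+m-1$, while the optimum is at most $2(m-1)$. Rebalancing a proper subset of the servers leaves more than $U$ requests on server 1, so it gains nothing. An improving step must involve all $m$ servers.

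## 3 Characterization of the problem

In this section we describe the steps of our algorithm. Fix a *current solution* $(\mu,r)$, with loads $l_j$ and cost vector $C$, in which $r$ minimizes $C_0$ for the modes $\mu$.

The *residual network* has two arcs for each ordered pair $i\ne j$. The *forward* arc $i\to j$ has cost $c_{ij}$ and unbounded capacity. The *backward* arc $j\to i$ has cost $-c_{ij}$ and capacity $r_{ij}$, and is omitted if $r_{ij}=0$. Both have *length* $c_{ij}$. For a flow $\varphi$ in this network, $\mathrm{in}_\varphi(j)$ is the inflow at $j$ minus the outflow.

**Definition 2 (Move).** A *move* $M$ consists of modes $\mu'_j$ and a real-valued residual flow $\varphi$ such that $l_j+\mathrm{in}_\varphi(j)\le u(\mu'_j)$ for all $j$. Its *effect* is
$$\Delta(M)=\mathrm{cost}(\varphi)\,e_0+\sum_j\big(g(\mu'_j)-g(\mu_j)\big).$$

We allow $l_j+\mathrm{in}_\varphi(j)$ to be negative. The next lemma shows that this is harmless.

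**Lemma 1.** *For every move $M$, the modes $\mu'$ with an optimal assignment form a solution with cost vector at most $C+\Delta(M)$.*

*Proof.* Add the forward part of $\varphi$ to $r$ and subtract the backward part. We get a nonnegative flow $\psi$ of cost $C_0+\mathrm{cost}(\varphi)$ with $n_j+\mathrm{in}_\psi(j)\le u(\mu'_j)$.

Decompose $\psi$ into cycles and paths that lead from servers with net outflow to servers with net inflow. Discard the cycles. If the paths leaving $j$ carry more than $n_j$, scale them down to $n_j$. Replace each path by a direct arc.

The result is a fractional assignment that respects the capacities and costs no more than $\psi$. Loads and capacities are integers, so some integral assignment is at least as cheap. ∎

**Corollary 2.** *Every residual walk from $i$ to $j$ has cost at least $-c_{ij}$.*

*Proof.* Otherwise, closing the walk by a forward arc shows that there is a negative cycle. By Lemma 1 this contradicts the optimality of $r$. ∎

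We search only among moves that have a tree structure. A *$K$-region* is the intersection of a prefix $\{1,\dots,k\}$ of $V$ with at most $K$ balls or complements of balls. There are at most $m^2$ distinct balls, and hence $m^{O(K)}$ regions. Let $L=m+\lceil\log_2 l_{tot}\rceil+3$.

**Definition 3 ($K$-tree).** A *$K$-tree* is a rooted tree of height at most $L$. Each node $\alpha$ has a nonempty $K$-region $X_\alpha$, a *hub* $z_\alpha\in V$ and a real *intake* $x_\alpha$. Each node is either an *owner* or *plain*. We require the following.

1. An inner node has at most $K$ children, whose regions are disjoint subsets of its own. Children of a plain node are plain.
2. A leaf is plain. It has a region $\{j\}$, hub $j$, and a mode $\mu'_j$ with $l_j+x_\alpha\le u(\mu'_j)$.
3. An inner node has a residual flow $\varphi_\alpha$ such that, for every server $j$,
$$\mathrm{in}_{\varphi_\alpha}(j)+x_\alpha[j=z_\alpha]\le\sum_{\alpha'\text{ child of }\alpha}x_{\alpha'}[j=z_{\alpha'}]. \tag{3}$$
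4. A plain node uses only forward arcs. An owner may also use a backward arc with both ends in its region, unless both ends lie in the region of one owner child.

Here $[\cdot]$ denotes an indicator. Informally, a subtree offers to accept $x_\alpha$ more requests at its hub.

**Lemma 3.** *If the root of a $K$-tree has nonnegative intake, then the sum of its flows and the modes of its leaves form a move. Servers without a leaf keep their modes.*

*Proof.* A backward arc is available only at the lowest owner whose region contains both its ends. So the sum of the flows respects the arc capacities.

Sum (3) over the inner nodes. The intakes of inner nodes other than the root cancel. Thus the net inflow at $j$ is at most the intake of its leaf, or at most zero if it has no leaf. ∎

We call such a move *$K$-nested*.

## 4 Decomposing the error

We show that the way from the current solution to one that meets the budgets can be split into small nested moves. Each move is feasible when applied alone to the current solution. The moves need not be feasible together. Put $\Gamma=\|C\|+q+1$.

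**Theorem 4.** *For all $d$, $q$ and $\beta\in(0,1]$ there are $K$ and $\eta\in(0,1)$ with the following property. Suppose that $\|g(\mu)-g(\mu')\|\le\eta$ for any two modes of the same server, and that some solution has cost vector $C^*\le\mathbf 1$. Then there is a list of at most $KmL$ moves, all $K$-nested, with*
$$\sum_M\Delta(M)\le C^*-C+\beta\Gamma\mathbf 1,\qquad \sum_M\|\Delta(M)\|^2\le\beta\Gamma^2.$$

The proof takes the rest of this section. We use the constants
$$\delta=\frac1{\lceil100/\beta\rceil},\quad R=\frac{36\cdot16^d}{\delta^2},\quad H=3R^3,\quad K=(48R^{H+1})^d,\quad \tau=\frac{\delta^3}{4K},\quad \eta=\frac{\delta\tau}{2(q+1)}.$$

### 4.1 Paths and levels

Let $(\mu^*,r^*)$ be the solution with cost vector $C^*$, and let $l^*_j$ be its loads. To *switch* server $j$ is to give it the mode $\mu^*_j$. Define
$$v_j=g(\mu_j^*)-g(\mu_j),\qquad w_j=\|v_j\|\le\eta,\qquad a_j=|l_j^*-l_j|.$$
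We call $w_j$ the *weight* of $j$. Server $j$ is a *donor* if $l_j>l^*_j$ and a *receiver* if $l_j<l_j^*$. In both cases its *price* is $\pi_j=w_j/a_j$. For a set $S$ we write $w(S)=\sum_{j\in S}w_j$, and similarly for other quantities.

For all $i\neq j$, take $r^*_{ij}$ copies of the forward arc $i\to j$ and $r_{ij}$ copies of the backward arc $j\to i$. The net inflow at $j$ is $l_j^*-l_j$. Decompose these arcs into cycles and at most $l_{tot}$ paths, so that $a_s$ paths start at each donor $s$ and $a_t$ paths end at each receiver $t$.

The cycles have nonnegative cost, and we discard them. For the paths we get
$$\sum_P\mathrm{cost}(P)\,e_0+\sum_jv_j\le C^*-C,\qquad \sum_P\mathrm{len}(P)+\sum_jw_j\le\Gamma. \tag{4}$$

For a path $P$ from $s$ to $t$, let
$$\lambda_0(P)=\mathrm{len}(P)+\pi_s+\pi_t+\Gamma/l_{tot}.$$
These numbers sum to at most $2\Gamma$.

For a shift $\sigma\in\{0,\dots,R^3-1\}$ and integers $i$, put $D_i=(\Gamma/l_{tot})R^{Hi-3\sigma-2}$. Call the intervals $(D_i/R,\,R^2D_i)$ *gaps*. Different shifts have disjoint gaps. So we can fix $\sigma$ such that the values $\lambda_0(P)$ lying in gaps sum to at most $2\Gamma/R^3$.

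Round each of these values up to the end of its gap, and leave the other values unchanged. Call the results $\lambda(P)$. Each path now has a *level* $i\ge1$, and
$$R^2D_{i-1}\le\lambda(P)\le D_i/R,\qquad \sum_P\lambda(P)\le4\Gamma. \tag{5}$$
Let $I$ be the highest level, or 1 if there are no paths. From $R^2D_{I-1}\le4\Gamma$ we get $I\le2+\log_2l_{tot}$.

### 4.2 Cells

Order the servers by nonincreasing weight. Let $Z_{-1}=V$. For $i\ge0$, scan $Z_{i-1}$ in this order, and put a server into $Z_i$ if it is more than $D_i$ away from all servers already chosen. By induction, every server $j$ is within $2D_i$ of a point of $Z_i$ that comes no later than $j$.

Choose $\theta_i\in[2D_i,3D_i]$ uniformly and independently for each level. Assign each server to the first point of $Z_i$ within distance $\theta_i$. The servers assigned to $z$ form the *level-$i$ cell* with *center* $z$.

No server in a cell has larger weight than its center. A cell is a ball minus earlier balls whose centers are within $6D_i$. By (1), it is described by at most $24^d$ balls. Cells of different levels need not be nested.

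Let $i\ge1$ and $z\in Z_{i-1}$. We call $z$ and its cell *broken* at level $i$ if the ball of radius $2D_i/R$ around $z$ meets two level-$i$ cells. We call $z$ *crowded* at level $i$ if an earlier point of $Z_{i-1}$ is within $4D_i$ of it.

The next lemma keeps our errors from growing with the number of levels.

**Lemma 5.** *A point of $Z_{i-1}$ is broken at level $i$ with probability at most $\delta$, and only if it is crowded. Moreover,*
$$\sum_{i\ge1}\ \sum_{z\text{ crowded at level }i}w_z\le4\Gamma.$$

*Proof.* If $z$ is broken, then $|c_{zz'}-\theta_i|\le2D_i/R$ for some $z'\in Z_i$. Such a point is within $4D_i$ of $z$, so there are at most $16^d$ candidates. Each qualifies with probability at most $4/R$, which gives the first bound.

If $z$ is not crowded, then $z\in Z_i$. The ball of radius $D_i$ around $z$ misses all earlier balls of level $i$, so it lies in the level-$i$ cell of $z$. Thus $z$ is not broken.

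Now let $z$ be crowded at level $i$ because of an earlier point $z'$. Then $w_{z'}\ge w_z$, and the two points cannot both belong to $Z_{i+1}$. Charge $w_z$ to $z$ if $z\notin Z_{i+1}$, and to $z'$ otherwise.

Points of $Z_{i+1}$ are more than $8D_i$ apart, so each point is charged by at most one point other than itself. Level $i$ therefore contributes at most $2w(Z_{i-1}\setminus Z_{i+1})$. Every server belongs to at most two of these sets. ∎

We also group the level-$(i-1)$ cells into *districts*. Take a maximal subset of $Z_{i-1}$ with pairwise distances greater than $RD_{i-1}$, and call its points leaders. Attach each cell to a leader within $RD_{i-1}$ of its center.

A district lies within $2RD_{i-1}$ of its leader and has at most $(4R)^d$ cells. All its centers except the earliest are crowded at level $i$.

### 4.3 Cutting the paths into moves

We describe a procedure that *emits* moves. It is used only in the analysis.

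The procedure maintains a set of *active* servers and a collection of *walks*. At first all donors and receivers are active, and the walks are the paths. A walk keeps the start, the level and the value $\lambda$ of its path. For each server with $a_j=0$, we immediately emit the move that only switches it.

There are rounds $i=1,\dots,I+1$. In round $i$, a donor or receiver is *old* if its price is at most $D_{i-1}/R$. Walks of level less than $i$ are *placed*, and the others are *pending*. At the start of round $i$ the following invariants hold.

- **(I1)** Exactly $a_s$ walks start at each active donor $s$. Every walk ends at an active receiver, and at most $a_t$ walks end at $t$. No copy of a backward arc is used twice.
- **(I2)** Both endpoints of a level-$k$ walk have price at most $D_k/R$. In particular, placed walks have old endpoints.
- **(I3)** Every placed walk lies inside one level-$(i-1)$ cell.

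**Releasing a set.** Let $X$ be a union of level-$(i-1)$ cells from one district. Let $S$ and $T$ be its active old donors and its active old receivers. Let $p_j$ be the number of pending walks that start or end at $j$. Choose inclusion-minimal sets $S'\subseteq S$ and $T'\subseteq T$ with
$$a(S')\ge p(S),\qquad a(T')\ge p(T).$$

We emit a move that switches $(S\setminus S')\cup T$. Its flow consists of the walks placed in $X$ and of some *spill arcs*. Each $s\in S\setminus S'$ sends $p_s$ unit forward arcs to servers of $S'$, so that each $s'\in S'$ receives at most $a_{s'}-p_{s'}$. This is possible because $a(S')\ge p(S)$.

This is a valid move. A switched donor $s$ has net outflow $a_s$, and a switched receiver $t$ has net inflow at most $a_t$. No other server has positive net inflow.

We then delete the walks placed in $X$ and deactivate $S\cup(T\setminus T')$. We extend every pending walk that ends in $T$ by at most one forward arc, so that it ends in $T'$ and at most $a_t$ walks end at each $t\in T'$. The receivers in $T'$ remain active, and later moves will switch them again.

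**Round $i\le I$** has three steps.

1. In each district, release the union of the cells that are broken, or *heavy*, or not among the $1/\delta$ cells with the earliest centers. A cell is heavy if its active old servers weigh more than $\tau\Gamma$ in total. The remaining cells are *kept*.
2. Delete every level-$i$ walk that starts in a broken cell, and deactivate its start.
3. For each remaining level-$i$ walk, consider in turn the kept cells that it meets. Replace the part between the first and the last visit to the cell by one forward arc, or by nothing if the two points coincide.

After step 3, no level-$i$ walk has a backward arc with both ends in one kept cell. In round $I+1$ we release every district in full.

**Lemma 6.** *The invariants hold. For some choice of the radii, the emitted moves satisfy*
$$\sum_M\Delta(M)\le C^*-C+35\delta\Gamma\mathbf 1,\qquad \sum_M\|\Delta(M)\|\le2\Gamma.$$

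*Proof.* Every operation preserves (I1). It also preserves (I2), because pending walks are redirected only to old receivers.

A level-$k$ walk is extended by total length at most $\sum_{i\le k}4RD_{i-1}\le8\lambda/R$, and step 3 does not lengthen it. Its length is therefore at most $3\lambda/2$. If it survives step 2, it stays within $3D_{k-1}+3\lambda/2\le2D_k/R$ of an unbroken center. Hence it lies in one level-$k$ cell. A kept cell is unbroken, so it too lies in one cell of the next level. This proves (I3).

We track the vector
$$F=\sum_{M\text{ emitted}}\Delta(M)+\sum_{j\text{ active}}v_j+\sum_{\text{walks }P}\mathrm{cost}(P)\,e_0.$$
We also track the number $F'$, defined in the same way with $\|\Delta(M)\|$, $w_j$ and $\mathrm{len}(P)$ as the summands. By (4), initially $F\le C^*-C$ and $F'\le\Gamma$.

In round $I+1$ all active servers are old and no walk is pending, so $S'=T'=\emptyset$ in every release. That round leaves $F$ unchanged and does not increase $F'$. After it, only emitted moves remain.

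To each earlier operation we assign a *charge* that bounds the increase of $F'$ and of every coordinate of $F$. Let $E$ be the total charge.

*Step 1.* Let $w_X$ be the largest weight in $X$. Minimality of $S'$ gives $w(S')\le w_X+p(S)D_{i-1}/R$, and likewise for $T'$. A release changes $F$ by $v(T')-v(S')$ plus the cost of the new arcs. Each new arc has length at most $4RD_{i-1}$. So we may charge
$$2w_X+5RD_{i-1}\,p(S\cup T). \tag{6}$$
A level-$k$ walk is counted in (6) at most twice in each round $i\le k$. It contributes at most $20\lambda/R\le\delta\lambda$. By (5), the second terms of (6) sum to at most $4\delta\Gamma$.

The weight $w_X$ is at most the sum of three terms:

- the weights of the broken centers of the district;
- the weight of its $(1/\delta+1)$-st center, if there is one;
- the number $\eta$, if $X$ contains a heavy cell.

The second term is at most $\delta$ times the weight of the crowded centers of the district. By Lemma 5, the first two terms contribute at most $16\delta\Gamma$ to the expected charge.

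Over all releases we have $\sum w(S\cup T)\le\Gamma+\sum w(T')\le\Gamma+E$. So at most $(\Gamma+E)/(\tau\Gamma)$ releases contain a heavy cell. Since $\Gamma\ge1$ and $2\eta\le\delta\tau$, the third term contributes at most $\delta(\Gamma+E)$.

*Step 2.* The radii $\theta_{i-1}$ and $\theta_i$ are independent. Hence a fixed server lies in a broken cell in round $i$ with probability at most $\delta$. We charge $2\lambda$ for a deleted walk, which totals at most $8\delta\Gamma$ in expectation.

A donor $s$ deactivated in this step is not old, because its cell has just been released. By (I2), $D_{i-1}/R<\pi_s\le D_i/R$. This holds for only one $i$. Charging $w_s$ therefore adds at most $\delta\Gamma$ in expectation.

*Step 3.* A kept cell has diameter at most $6D_{i-1}$. By Corollary 2, one replacement raises the cost by at most $12D_{i-1}$.

Going greedily along the walk, we can cover its vertices by at most $3\lambda/(RD_{i-1})$ balls of radius $RD_{i-1}$. By (1), each ball meets at most $12^d$ districts. Each district keeps at most $1/\delta$ cells. The charge for the walk is thus at most $36\cdot12^d\lambda/(\delta R)\le\delta\lambda$, and the total is at most $4\delta\Gamma$.

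Altogether, the expectation of $E-\delta(\Gamma+E)$ is at most $33\delta\Gamma$. Since $\delta\le1/100$, some choice of radii gives $E\le35\delta\Gamma\le\Gamma$. ∎

We fix these radii from now on.

### 4.4 Making the moves small and nested

Consider the move emitted for a set $X$ in round $i$. Regard its spill arcs as walks of level $i$. The move has the following properties.

- Its switched servers lie in $X$.
- Its level-$i$ walks lie in $X$ and use only forward arcs.
- A walk of level $k<i$ lies in a level-$k$ cell $Y_k$, and has no backward arc inside a kept cell of level $k-1$. There are cells $Y_k\subseteq Y_{k+1}\subseteq\dots\subseteq Y_{i-1}\subseteq X$ of the indicated levels, all kept except the last.

We call any move with these properties *layered*, and we allow its walks to carry fractional amounts. For a layered move $M$, let $\omega(M)$ be the sum over its walks of the amount times $D_{k-1}$, where $k$ is the level of the walk.

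Each original path appears in at most one emitted move. It also accounts for at most one spill arc, because its start is deactivated when that arc is created. The level of that arc is at most the level of the path. By (5), the moves emitted by releases satisfy
$$\sum_M\omega(M)\le8\Gamma/R^2. \tag{7}$$

**Lemma 7.** *For every move $M$ emitted by a release there is a layered move $M'$ with $\omega(M')=\delta\,\omega(M)$ and*
$$\|\Delta(M')-\delta\Delta(M)\|\le2K\tau\Gamma+4\delta\,\omega(M).$$

*Proof.* Let $M$ be emitted for $X$ in round $i$. Let every walk carry $\delta$ instead of 1. Servers that $M$ does not switch still have no positive net inflow.

Call a switched server *deep* if it is an endpoint of a walk of level at most $i-2$. Such a server was active and old in round $i-1$, and its level-$(i-2)$ cell was kept, hence not heavy. By (1), at most $K$ cells of that level meet $X$. So the deep servers weigh at most $K\tau\Gamma$ in total. In $M'$ we switch the deep receivers and do not switch the deep donors. This is feasible for both.

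Partition each cell of $X$ into groups of diameter at most $2D_{i-2}$. By (1), a total of $(4R)^d(12R^H)^d=K$ groups suffices. Let $G$ be the set of switched non-deep receivers of one group, or the set of its switched non-deep donors. Let $b_j$ be the number of walks of $M$ with endpoint $j$. Consider the polytope
$$\Big\{y\in[0,1]^G:\ \sum_{j\in G} y_jb_j=\delta\, b(G),\quad \sum_{j\in G}y_jv_j=\delta\, v(G)\Big\}.$$
It contains the constant vector $\delta$ and has at most $q+1$ nontrivial equations. So it has a vertex $y$ with at most $q+1$ fractional coordinates.

Split the walks that have an endpoint in $G$. Add to each piece at most one forward arc inside $G$, so that the amount $y_jb_j$ ends, or starts, at $j$. Switch the receivers with $y_j>0$ and the donors with $y_j=1$. Doing this for all sets $G$ gives a layered move.

Its mode costs differ from $\delta$ times those of $M$ by at most $K\tau\Gamma+2K(q+1)\eta\le2K\tau\Gamma$. Only walks of levels $i-1$ and $i$ were extended, each by at most $4D_{i-2}$. The extensions cost at most $4\delta\,\omega(M)$. ∎

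**Lemma 8.** *For every layered move $M$ there is a $K$-nested move $M'$ with $\|\Delta(M')-\Delta(M)\|\le24\,\omega(M)$.*

*Proof.* We first build the tree, omitting empty regions. The root is an owner with region $V$ and an arbitrary hub. Its children are the level-$(i-1)$ cells of $X$, with their centers as hubs. They are owners, unless their level is 0, in which case they are plain.

Let an owner be a cell $Y$ of level $k\ge1$. It gets a child $Y\cap Y'$ for every level-$(k-1)$ cell $Y'$ that meets $Y$. The hub of this child is the center of $Y'$. The child is an owner if $k\ge2$ and $Y'$ was kept; in that case $Y'\subseteq Y$. Otherwise it is plain.

A plain node created in this way, with region $A$, gets the leaf $\{\max A\}$ as a child. If $|A|>1$, it also gets a plain child with region $A\setminus\{\max A\}$ and the same hub, which is expanded in the same way.

By (1), every node has at most $K$ children. Every region is described by a prefix and at most $2\cdot24^d\le K$ balls. The height is at most $m+I+1\le L$.

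Store each level-$i$ walk at the root, and each walk of level $k<i$ at its cell $Y_k$. Its backward arcs are available at that node. To define $x_\alpha$, consider the walks stored at proper ancestors of $\alpha$. Let $x_\alpha$ be the amount of them that ends in $X_\alpha$ minus the amount that starts there.

At the root this is 0. At a leaf it is the net inflow of $M$, so the leaves can take the modes of $M$.

For an inner node $\alpha$, let $z(j)$ be the hub of the child that contains $j$. The flow $\varphi_\alpha$ consists of the following, with the amounts of the respective walks:

- each walk from $s$ to $t$ stored at $\alpha$, preceded by the forward arc $z(s)\to s$ and followed by $t\to z(t)$;
- the forward arc $z_\alpha\to z(t)$, for each walk stored above $\alpha$ that ends at $t\in X_\alpha$;
- the forward arc $z(s)\to z_\alpha$, for each walk stored above $\alpha$ that starts at $s\in X_\alpha$.

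Then (3) holds with equality.

At each endpoint of a level-$k$ walk we have added a closed tour through hubs. Ignoring repetitions, these hubs are within $3D_{k-1},3D_{k-2},\dots$ of the endpoint. The tour has length at most twice the sum of these distances, which is at most $12D_{k-1}$. The two endpoints together give the bound. ∎

*Proof of Theorem 4.* Call an emitted move *large* if $\|\Delta(M)\|>\delta\Gamma$. By Lemma 6 there are at most $2/\delta$ large moves. The initial single-server moves are not large, and they are already nested.

Replace each large move by $1/\delta$ copies of the move from Lemma 7. Then apply Lemma 8 to all layered moves. The list has at most $m(I+2)+2/\delta^2\le KmL$ moves.

For a move of the list that comes from an emitted move $M$, define its *nominal effect* as $\delta\Delta(M)$ if $M$ is large, and as $\Delta(M)$ otherwise. The nominal effects have the same sum as the emitted effects. Each has norm at most $2\delta\Gamma$, and their norms sum to at most $2\Gamma$.

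By (7), the total distance between the true and the nominal effects is at most
$$\frac2{\delta^2}\cdot2K\tau\Gamma+28\cdot\frac{8\Gamma}{R^2}\le2\delta\Gamma.$$
So the true effects sum to at most $C^*-C+37\delta\Gamma\mathbf 1$. Each has norm at most $4\delta\Gamma$, and their norms sum to at most $3\Gamma$. Their squared norms therefore sum to at most $12\delta\Gamma^2$. Both claims follow from $\delta\le\beta/100$. ∎

## 5 An approximate centralized algorithm

The decomposition depends on a solution that we do not know. The algorithm therefore searches among all nested moves.

### 5.1 Finding a move

**Lemma 9.** *Fix $K$ and $q$, and suppose that the cost vectors of any two modes of a server differ by at most 1 in norm. Given $\xi\in(0,1]$, in time polynomial in the input size, $\Gamma$ and $1/\xi$ we can compute a list of moves with the following property. For every $K$-nested move $M$ with $\|\Delta(M)\|\le\Gamma$, the list contains a move $M'$ with $\Delta(M')\le\Delta(M)+\xi\mathbf 1$.*

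*Proof.* A $K$-tree has at most $m(L+1)$ nodes. Let $\zeta=\xi/(m(L+1))$. We give each node a *label* in $\zeta\mathbb Z^{q+1}$. At a leaf the label is the change of the mode cost, rounded up. At an inner node it is a multiple of $\zeta e_0$ that bounds the cost of the flow from above.

Consider the tree of $M$ with the smallest possible labels. They sum to at most $\Delta(M)+\xi\mathbf 1$. Different nodes use different backward arcs, so the flows of any set of nodes cost at least $-\Gamma$ in total. Applying this to the complementary set shows that they cost at most $2\Gamma$. Hence all labels and all subtree sums have coordinates of absolute value at most $2\Gamma+m+1$. We consider only labels and sums in this range.

The table has an entry for each height bound, type (owner or plain), region, hub and sum of labels. The entry stores a labeled subtree with these data whose root has the largest intake. Keeping only this subtree loses nothing. Indeed, a parent depends on a child only through these data and the intake, and a larger intake relaxes (3).

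For a leaf we try every mode $\mu'$, with intake $u(\mu')-l_j$. For an inner node we try every label and every admissible tuple of at most $K$ entries of smaller height. The tuple determines the available backward arcs. Maximizing $x_\alpha$ subject to (3) and the cost bound is then a linear program. It is bounded, because summing (3) gives $x_\alpha\le\sum x_{\alpha'}$.

There are polynomially many entries and tuples. By Cramer's rule, a stored intake is an affine combination of the intakes of its children, with coefficients of polynomial bit length. The trees have polynomial size, so all numbers have polynomial bit length.

We output the moves of all entries with nonnegative intake. They are valid by Lemma 3. ∎

### 5.2 Convergence

We measure the violation of the budgets by
$$\Psi(C)=\|(C-\mathbf 1)^+\|_2.$$
For $\varepsilon\in(0,1]$, let $\beta=\varepsilon^2/(27(q+1)^2)$, and take $K$ and $\eta$ from Theorem 4. Put $J=KmL$ and $\xi=\varepsilon/(4J(q+1))$. Call a mode *expensive* if $\|g(\mu)\|>\eta/2$.

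**Algorithm 1.** For every choice of at most $2q/\eta$ servers, with one expensive mode for each of them:

1. Restrict each chosen server to its chosen mode. Delete the expensive modes of all other servers.
2. Give each server a remaining mode of largest capacity, and compute an optimal assignment. Abandon the choice if this is impossible or if some $C_k>m+1$.
3. While $\Psi(C)>\varepsilon$, compute the list of Lemma 9. Turn each move into a solution by Lemma 1, and go to the solution with the smallest $\Psi$. Abandon the choice unless the new value of $\Psi$ is at most $1-1/(4J)$ times the old one.
4. Return the current solution and stop.

If every choice is abandoned, report that the budgets cannot be met.

**Theorem 10.** *Fix $d$, $q$ and $\varepsilon\in(0,1]$, and let the latencies form a metric of doubling dimension at most $d$. Algorithm 1 runs in deterministic polynomial time. It either returns a solution with $C_k\le(1+\varepsilon)B_k$ for all $k=0,\dots,q$, or correctly reports that no solution meets all the budgets.*

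*Proof.* There are polynomially many choices. For each of them $\Psi$ starts at no more than $m\sqrt{q+1}$ and decreases. So $\Gamma\le(q+1)(m+2)$ throughout, and there are $O(J\log(2m/\varepsilon))$ iterations. This gives the running time. A returned solution has $\Psi\le\varepsilon$, and hence $C\le(1+\varepsilon)\mathbf 1$.

Suppose that some solution has $C^*\le\mathbf 1$. It uses at most $2q/\eta$ expensive modes. We show that the corresponding choice is not abandoned.

After step 1 this solution is still available, and the assumptions of Theorem 4 hold. Step 2 uses the largest capacities, so it finds a solution with $C_0\le1$. The other costs are at most $1+m\eta/2$.

Consider an iteration of step 3, and let $y=(C-\mathbf 1)^+$. Since $\Psi>\varepsilon$,
$$\Gamma\le2(q+1)+\sqrt{q+1}\,\Psi\le3(q+1)\Psi/\varepsilon,$$
and therefore $3\beta\Gamma^2\le\Psi^2$. We also have $\|y\|\le\Gamma$ and $\langle y,C^*-C\rangle\le\langle y,\mathbf 1-C\rangle=-\Psi^2$.

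Summing over the moves of Theorem 4 gives
$$\sum_M\Big(2\langle y,\Delta(M)\rangle+\|\Delta(M)\|_2^2\Big)\le-2\Psi^2+3\beta\Gamma^2\le-\Psi^2.$$
There are at most $J$ moves, so one of them satisfies
$$\Psi(C+\Delta(M))^2\le\|y+\Delta(M)\|_2^2\le(1-1/J)\Psi^2.$$

By Theorem 4 this move has $\|\Delta(M)\|\le\Gamma$. The function $\Psi$ is nondecreasing in each coordinate and 1-Lipschitz in the Euclidean norm. By Lemmas 9 and 1, the algorithm finds a solution with violation at most
$$\Big(1-\frac1{2J}\Big)\Psi+\xi\sqrt{q+1}\le\Big(1-\frac1{4J}\Big)\Psi.$$
So the choice is never abandoned. ∎

### 5.3 Consequences

In the following corollaries the doubling dimension and $\varepsilon$ are fixed, and the instance is assumed to have a finite optimum $\mathrm{OPT}$.

**Corollary 11.** *Let each $h_j:\{0,\dots,l_{tot}\}\to\mathbb Q_{\ge0}\cup\{\infty\}$ be nondecreasing and given by an oracle with answers of at most $b$ bits. Then (2) can be minimized within a factor of $1+\varepsilon$ in time polynomial in $b$ and the input size. This includes $h_j(l)=lf_j(l)$ for arbitrary nondecreasing load functions $f_j\ge0$.*

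*Proof.* Assume first that $\mathrm{OPT}>0$. By trying polynomially many powers of $1+\varepsilon$, we may assume that we know $B$ with $\mathrm{OPT}\le B\le(1+\varepsilon)\mathrm{OPT}$.

For $k=0,\dots,\lceil m/\varepsilon\rceil$, give server $j$ a mode of cost $k\varepsilon B/m$. Its capacity is the largest load at which $h_j$ does not exceed this cost. We find that load by binary search, and omit the mode if there is none. Rounding the optimum up to these modes adds at most $\varepsilon B$.

As budgets $B_0$ and $B_1$, try all positive multiples of $\varepsilon B$ up to $3B$. Some pair is feasible and has sum at most $\mathrm{OPT}+3\varepsilon B$. By monotonicity, the cost of a mode bounds $h_j$ at every load within its capacity. So Theorem 10 gives value $(1+O(\varepsilon))\mathrm{OPT}$. We return the best solution found, and rescale $\varepsilon$.

To cover $\mathrm{OPT}=0$, we also try one $B$ smaller than a quarter of every positive latency and of every positive value that the oracle can return. With $B_0=B_1=\varepsilon B$, the result then has value zero. ∎

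**Corollary 12.** *Let each server have an explicit list of allowed loads $l$, with arbitrary values $h_j(l)\ge0$. Let $\mathrm{OPT}$ be the minimum of (2) over assignments in which every load is allowed. In polynomial time we can find an assignment and allowed values $u_j\ge l_j$ with*
$$\sum_j(u_j-l_j)\le\varepsilon\,l_{tot},\qquad \sum_jh_j(u_j)+\sum_{i,j}c_{ij}r_{ij}\le(1+\varepsilon)\mathrm{OPT}.$$

Thus server $j$ reaches its allowed load by adding $u_j-l_j$ dummy requests.

*Proof.* An allowed load $l$ becomes a mode with capacity $l$ and costs $g_1=h_j(l)$ and $g_2=l$. Set $B_2=l_{tot}$, and search for $B_0$ and $B_1$ as above. The optimum has $C_2=l_{tot}$, and the returned solution has $\sum_ju_j\le(1+\varepsilon)l_{tot}$. ∎

**Corollary 13.** *For $k$-median with non-uniform hard capacities and splittable integer demands, we can find in polynomial time a solution that respects all capacities, opens at most $(1+\varepsilon)k$ sites, and costs at most $1+\varepsilon$ times the optimum with $k$ sites.*

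*Proof.* Every point has a mode with capacity 0 and cost 0. A candidate site also has a mode with its capacity and cost 1. Set $B_1=k$ and search for $B_0$ as above. ∎

The relaxations in Theorem 10 and Corollary 12 cannot simply be removed, unless $\mathrm P=\mathrm{NP}$. With all servers at one location, meeting a single mode budget exactly is the knapsack problem. Deciding feasibility in Corollary 12 without dummy requests contains subset sum. Some assumption on the metric is also necessary, because Corollary 11 contains uncapacitated facility location, which is APX-hard in general metrics [12].

## 6 Conclusions

When the latencies form a doubling metric, convexity is not needed for near-optimal load balancing in polynomial time. Servers may have arbitrary menus of modes with hard capacities, and any fixed number of jointly feasible budgets can be met within $1+\varepsilon$. The reason is that every solution far from the budgets admits an improving move with a tree structure.

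We leave three questions open. The first is whether the exponent of the running time can be made independent of $\varepsilon$. The second is whether nested moves can be found by a distributed protocol with little communication. The third is whether Corollary 13 holds with exactly $k$ sites. Our decomposition activates a few additional servers, so it does not settle that case.
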